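\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}_{d-1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\title{A short convergence proof for great cycle walks\\ on spherical patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachelard, Chalkis, Fisikopoulos and Tsigaridas introduced two random walks, the Great Cycle Walk and its reflective variant, to sample from a connected component of the intersection of a sphere with a simplex. We give a short, self-contained proof that each walk has its target as its only stationary distribution and converges to it in total variation from every starting point. For the reflective walk, we unfold the reflections at the curved walls into smooth maps that preserve a single one-form. This fact yields both detailed balance and the absolute continuity of a successful step. An elementary Hilbert space argument then finishes the proof for both walks. We compute no density for a reflected trajectory, we treat convex and non-convex patches alike, and we quote no ergodic theorem.
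\end{abstract}

\section{Introduction}\label{sec:intro}

Two questions decide whether a geometric random walk is a correct sampler: does it preserve the target distribution, and does it forget its starting point? We study them for the walks that Bachelard, Chalkis, Fisikopoulos and Tsigaridas~\cite{BCFT} designed to draw portfolios of a prescribed volatility. After an affine change of coordinates, such portfolios form the part of a sphere that lies inside a simplex. A connected component of this set may have corners and cusps, and need not be geodesically convex. The \emph{Great Cycle Walk} (GCW) moves along random arcs of great circles. The \emph{Reflective Great Cycle Walk} (ReGCW) also bounces off the boundary. The two theorems of~\cite{BCFT}, numbered 1 and 3, state that these walks are correct. We prove both.

\subsection{Sampling background}

GCW is the spherical form of Hit-and-Run~\cite{Smith84,BRS93}, and ReGCW is the spherical form of the Billiard Walk of Gryazina and Polyak~\cite{GP14}. For geodesic walks without reflections, Goyal and Shetty~\cite{GS19} and Habeck, Hasenpflug, Kodgirwar and Rudolf~\cite{HHKR} derive reversibility from the invariance of the Liouville measure.

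The closest complete analysis of a reflective walk that we know of is by Jankovi\'c, Chalkis, Tsigaridas and Fisikopoulos~\cite{JCTF}. It concerns a billiard chain on the boundary of a Euclidean polytope, whose walls are flat. They unfold the trajectories, show that the singular ones are negligible, and compute a symmetric density for each sequence of facets. They then verify irreducibility, aperiodicity and Harris recurrence, and apply a theorem of Tierney~\cite{Tierney94}. Forr\'e~\cite{Forre} gives a general route to convergence that avoids recurrence theory.

\subsection{Connection to billiards, methodology, and challenges}

The argument for ReGCW in~\cite{BCFT} follows~\cite{GP14}. It invokes a theorem of Smith~\cite{Smith84}, which requires a symmetric and everywhere positive transition density. The argument is brief, but it leaves three gaps. First, a step with too many reflections returns to its starting point, so the kernel generally has an atom. Second, a step with a bounded number of reflections need not reach the whole patch (see Section~\ref{sec:discussion}). Third, it treats each wall as locally flat, whereas a curved wall can focus a bundle of trajectories. For GCW, the proof in~\cite{BCFT} addresses reversibility, and convergence is asserted in the text.

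We do not try to fill these gaps by computing the density. Instead, we write the position and velocity at the end of a trajectory of length $L$ as
\[
 \phi_L\circ R_{j_k}\circ\dots\circ R_{j_1}(p,v),
\]
where $\phi_L$ is free motion on the sphere and $R_j$ depends only on the $j$th facet. Each $R_j$ preserves the one-form $v^T\dd p$. Hence it preserves volume, and this gives detailed balance. Moreover, $L$ enters the formula only through $\cos L$ and $\sin L$. The Jacobian of the endpoint is therefore a trigonometric polynomial in $L$, and the same one-form shows that this polynomial is not zero.

\subsection{Contributions}

Our contribution is a proof that needs only two tools: the invariance just described and a short convergence criterion. The criterion asks for positivity only inside small caps. This removes the separate treatment of non-convex patches, the construction of trajectories between distant points, and the appeal to the theory of Harris chains. The unfolding removes the densities of reflected trajectories and all curvature computations. We also never have to show that singular trajectories are negligible.

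The ingredients are classical. The invariance of $v^T\dd p$ is the first variation of length, and $R_j$ is a parametrized version of the billiard map on oriented geodesics~\cite{Arnold,Tab}. The use of a complex determinant is standard for Lagrangian subspaces~\cite{MS}. Detailed balance through an involution goes back at least to~\cite{Tierney98}. The Hilbert space argument is the one used for alternating projections, cf.~\cite{BC61}, and the atom is handled as for Metropolis chains~\cite{Tierney94}. The density we write for GCW is the spherical analogue of the Hit-and-Run density~\cite{Smith84,BRS93}, and it makes the symmetry argument of~\cite{BCFT} explicit. These references give credit only; the proofs use just calculus, linear algebra and measure theory.

\paragraph*{Structure of the paper}
Section~\ref{sec:model} defines the walks and states the theorems. Section~\ref{sec:discussion} comments on their scope. Appendix~\ref{app:tools} contains the two tools, and Appendix~\ref{app:proofs} proves the theorems.

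\section{Geometric modeling and algorithms}\label{sec:model}

\paragraph*{Notations}
Let $d\ge2$, let $\Sd\subset\R^d$ be the unit sphere, and let $\sigma$ be its surface measure. A \emph{cap} is an open spherical cap of angular radius less than $\pi/2$; it contains the shorter arc between any two of its points. We write $\nu\ll\mu$ for absolute continuity. A Markov kernel $P$ \emph{converges to} $\mu$ if
\[
 \sup_E|\nu P^n(E)-\mu(E)|\longrightarrow0
 \qquad\text{for every initial distribution }\nu,
\]
where $E$ ranges over Borel sets. This includes every deterministic starting point. It also implies that no distribution other than $\mu$ is stationary.

\subsection{Geometric modeling}

As in~\cite{BCFT}, we intersect the sphere with the interior of a simplex,
\[
 \Delta=\{x\in\R^d\mid a_j^Tx<b_j,\ j=1,\dots,d+1\},\qquad \|a_j\|=1 .
\]
Throughout, $\cK$ is one connected component of $\Sd\cap\Delta$. It is open in $\Sd$.

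A \emph{frame} is a pair $(p,v)$ of orthonormal vectors, a position and a velocity. The frames form a manifold $\cF$ of dimension $2d-3$. It carries the measure $\lambda=\sigma(\dd p)\,\dd v$, where $\dd v$ is the uniform probability on the unit vectors orthogonal to $p$. Free motion for time $t$ is the map
\[
 \phi_t(p,v)=(p\cos t+v\sin t,\ -p\sin t+v\cos t).
\]
In polar coordinates $q=p\cos\theta+v\sin\theta$ around $p$, with $0<\theta<\pi$, we have
\begin{equation}\label{eq:polar}
 \sigma(\dd q)=\omega\,\sin^{d-2}\theta\ \dd\theta\,\dd v,
\end{equation}
where $\omega$ is the area of $\mathcal S_{d-2}$, and $\omega=2$ if $d=2$.

\subsection{Sampling from a connected component}

\subsubsection{Great Cycle Walk (GCW)}

The target is a probability measure $\mu=f\sigma$ on $\cK$. A \emph{chord} is a connected component of the intersection of a great circle with $\cK$. One step from $p$ is as follows.
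\begin{enumerate}
\item Draw a uniform unit vector $v\perp p$.
\item Let $Z(p,v)$ be the integral of $f$, with respect to arc length, over the chord through $p$ in direction $v$.
\item If $0<Z(p,v)<\infty$, draw the next point from this chord with density $f/Z(p,v)$. Otherwise the step \emph{fails}, and the walk stays at $p$.
\end{enumerate}

\begin{thm}\label{thm:gcw}
GCW is reversible with respect to $\mu$. Suppose that the support of $\mu$ in $\cK$ is connected, and that from every point a step succeeds with positive probability. Then $\mu$ is the unique stationary distribution, and GCW converges to $\mu$.
\end{thm}

\begin{rem}\normalfont
The two hypotheses make precise the setting of~\cite{BCFT}, where the target is supported on the component and can be restricted to its chords. Both hold if $f$ is bounded and the support is all of $\cK$, by~\eqref{eq:polar}. This covers the uniform and von Mises--Fisher targets used there. Some such hypotheses are needed. The walk cannot leave a point from which every step fails, and it cannot cross between two parts of the support that no chord joins.
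\end{rem}

\subsubsection{Reflective Great Cycle Walk (ReGCW)}

Fix $\tau>0$ and an integer $\rho\ge0$. One step from $p$ is as follows.\footnote{We follow the verbal description in~\cite[Section 2.2.2]{BCFT}. The last line of the pseudocode there tests $i=\rho$ where $i>\rho$ is meant.}
\begin{enumerate}
\item Draw a uniform unit vector $v\perp p$ and an independent exponential length $L$ with mean $\tau$.
\item Move freely from $(p,v)$ for a total time $L$. On reaching a point $q$ of facet $j$ with velocity $u$, replace $u$ by $u-2(u^Ts)s$, where $s$ is the normalized projection of $a_j$ onto $q^\perp$.
\item If this takes at most $\rho$ reflections, move to the endpoint. Otherwise the step \emph{fails}, and the walk stays at $p$.
\end{enumerate}
The reflection is undefined if $q$ lies on several facets or if $q=\pm a_j$. We count these cases as failures too. A convention is needed here, because all great circles through $p$ meet again at $-p$, which may be a corner. We also count as a failure the null event that the endpoint lies on $\partial\Delta$. A tangential contact is a valid reflection that leaves $u$ unchanged. After any valid reflection the trajectory returns to the side it came from, so the walk remains in $\cK$.

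\begin{thm}\label{thm:regcw}
For every $\tau$ and $\rho$, the uniform distribution on $\cK$ is the unique stationary distribution of ReGCW. The walk is reversible with respect to it and converges to it.
\end{thm}

\section{Discussion}\label{sec:discussion}

The proofs apply without change to any polytope in place of $\Delta$, and to any law of $L$ whose density is positive on $(0,\pi)$. They require no general position of the facets. Like the theorems of~\cite{BCFT}, they give no rate of convergence.

The local positivity in our criterion cannot be replaced by the global positivity that Smith's theorem requires. Let $d\ge3$. Take a simplex whose interior contains the parallel $x_d=(1+\varepsilon)/2$ of the sphere, and flatten it about that height until it lies in the slab $1/2<x_d<1/2+\varepsilon$. Along any chord we have $\ddot x_d=-x_d<-1/2$, so chords have length at most $4\sqrt\varepsilon$. A step of ReGCW thus moves at most $4(\rho+1)\sqrt\varepsilon$, although one component contains the whole parallel.

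\appendix

\section{Appendix}\label{app:tools}

\subsection{A convergence criterion}

\begin{lem}\label{lem:criterion}
Let $P$ be a Markov kernel on $\cK$, and let $\mu$ be a probability measure with connected support in $\cK$. Assume that:
\begin{enumerate}
\item[(a)] the measure $\mu(\dd p)P(p,\dd q)$ is symmetric in $p$ and $q$;
\item[(b)] for every $p$, $P(p,\cdot)=r(p)\delta_p+Q(p,\cdot)$, where $Q(p,\cdot)\ll\mu$ and $r$ is a measurable function with values in $[0,1)$;
\item[(c)] for every cap $U\subset\cK$ and $\mu$-almost every $p\in U$, $\mu|_U\ll P(p,\cdot)$.
\end{enumerate}
Then $\mu$ is stationary and $P$ converges to $\mu$.
\end{lem}

\begin{proof}
By (a), $\mu$ is stationary, $P$ is a self-adjoint contraction of $L^2(\mu)$, and $(h\mu)P=(Ph)\mu$ for every $h\in L^1(\mu)$.

Let $h\in L^2(\mu)$. The numbers $c_n=\|P^nh\|_2^2$ are non-increasing, so they converge. Hence
\[
 \|P^{2n}h-P^{2m}h\|_2^2=c_{2n}-2c_{n+m}+c_{2m}\longrightarrow0 ,
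\]
and $P^{2n}h$ has a limit $g$. Both $\|g\|_2^2$ and $\|Pg\|_2^2$ equal $\lim c_n$, so
\[
 \int\operatorname{Var}_{P(p,\cdot)}(g)\,\mu(\dd p)=\|g\|_2^2-\|Pg\|_2^2=0 .
\]
Thus, for $\mu$-almost every $p$, the function $g$ is $P(p,\cdot)$-almost surely constant. By (c), it is $\mu$-almost everywhere constant on each cap in $\cK$. Two caps that share a point of the support overlap in positive measure, so they have the same constant. As the support is connected, $g$ is constant, and then $g=\int h\,\dd\mu$. Since $P$ fixes constants and contracts $L^1(\mu)$, in which $L^2(\mu)$ is dense, we get
\begin{equation}\label{eq:L1}
 \Bigl\|P^nh-\int h\,\dd\mu\Bigr\|_1\longrightarrow0\qquad\text{for all }h\in L^1(\mu).
\end{equation}

Now let $\nu$ be any initial distribution. By (b) and induction, $\nu P^k=r^k\nu+h_k\mu$ for some $h_k\ge0$. The first term has mass $\varepsilon_k=\int r^k\,\dd\nu$, so $\int h_k\,\dd\mu=1-\varepsilon_k$. Applying~\eqref{eq:L1} to $h_k$ gives
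\[
 \limsup_{n\to\infty}\ \sup_E|\nu P^{k+n}(E)-\mu(E)|\le\varepsilon_k .
\]
Finally, $\varepsilon_k\to0$ by dominated convergence.
\end{proof}

\subsection{Unfolding the reflections}

Along the great circle of a frame $(p,v)$, the function $a_j^Tx$ has the form $c\cos(t-\beta)$ with $c\ge0$. On the open set of frames with $c>|b_j|$, the circle crosses the hyperplane $a_j^Tx=b_j$ outwards exactly once per turn. The crossing time $t=\beta-\arccos(b_j/c)$ is a smooth function of the frame, modulo $2\pi$. On this set, define $R_j$ as follows, ignoring all other facets:
\begin{center}
apply $\phi_t$, reflect at the $j$th hyperplane, then apply $\phi_{-t}$.
\end{center}
For a word $w=(j_1,\dots,j_k)$ put $R_w=R_{j_k}\circ\dots\circ R_{j_1}$, the identity if $w$ is empty. This is a smooth map on an open subset of $\cF$.

Between reflections, the frame of a ReGCW trajectory at time $t$ is $\phi_t(X)$ for a fixed frame $X$, and initially $X=(p,v)$. By the definition of $R_j$, a transversal reflection at facet $j$ replaces $X$ by $R_j(X)$. A tangential contact changes nothing. So a successful trajectory ends at the frame
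\begin{equation}\label{eq:unfold}
 (y,u)=\phi_L\bigl(R_w(p,v)\bigr),
\end{equation}
where $w$ lists the facets of its transversal reflections. Only finitely many words occur, since their length is at most $\rho$.

\begin{lem}\label{lem:form}
The maps $\phi_t$, for fixed $t$, and $R_j$ preserve the one-form $\alpha=v^T\dd p$. They are local diffeomorphisms of $\cF$ with Jacobian $1$ with respect to $\lambda$, and so is $(p,v)\mapsto(p,-v)$.
\end{lem}

\begin{proof}
On $\cF$ we have $p^T\dd p=v^T\dd v=0$ and $p^T\dd v=-v^T\dd p$. If $(q,u)=\phi_t(p,v)$, with $p$, $v$ and $t$ all allowed to vary, then
\[
 u^T\dd q=(-p\sin t+v\cos t)^T(\cos t\,\dd p+\sin t\,\dd v)+\dd t=v^T\dd p+\dd t .
\]
For fixed $t$ this is the claim for $\phi_t$. At the reflection in the definition of $R_j$, the point $q$ stays on the sphere and on the hyperplane, so $\dd q$ is orthogonal to $q$ and to $a_j$. The change in $u$ lies in the span of these two vectors, so $u^T\dd q$ is unchanged. The three stages of $R_j$ therefore add $\dd t$, $0$ and $-\dd t$ to $\alpha$, for a total of zero.

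Consider the top-degree form $\Omega=\alpha\wedge(\dd\alpha)^{d-2}$. At the frame $(e_1,e_2)$ we can use $p_2$ and $p_i,v_i$ for $i\ge3$ as coordinates. There $\alpha=\dd p_2$ and $\dd\alpha=\sum_{i\ge3}\dd v_i\wedge\dd p_i$, so $\Omega\neq0$. The orthogonal group acts transitively on $\cF$ and preserves both $\alpha$ and $\lambda$. Hence $|\Omega|$ is a positive constant multiple of $\lambda$, and any smooth map that pulls $\alpha$ back to $\pm\alpha$ has Jacobian $1$.
\end{proof}

\section{Proofs}\label{app:proofs}

For each walk we check conditions (a), (b) and (c) of Lemma~\ref{lem:criterion}. In (b), $r(p)$ is the probability that the step from $p$ fails.

\subsection{Theorem~\ref{thm:gcw}}

\begin{proof}
Two points $q\ne\pm p$ lie on exactly one great circle. Suppose that they lie on a common chord, and that the integral $Z$ of $f$ over it is positive and finite. Let $\theta$ be the angle between them, and put
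\[
 k(p,q)=\frac{2}{\omega\,Z\sin^{d-2}\theta}.
\]
In all other cases put $k(p,q)=0$. The step reaches $q$ through the two parameter values $(v,\theta)$ and $(-v,-\theta)$, so~\eqref{eq:polar} gives
\[
 P(p,\dd q)=r(p)\,\delta_p(\dd q)+k(p,q)\,\mu(\dd q).
\]
Since $k$ is symmetric, (a) holds. Since $r(p)<1$ by hypothesis, (b) holds.

For (c), extend $f$ by zero to the sphere. Then $Z(p,v)$ is at most the integral of $f$ over the whole great circle. As $\phi_t$ preserves $\lambda$, we get $\int Z\,\dd\lambda\le2\pi$. Hence, for almost every $p$, we have $Z(p,v)<\infty$ for almost every $v$. Take such a $p$ in a cap $U\subset\cK$. Every other point of $U$ shares a chord with $p$. By~\eqref{eq:polar}, the chords through $p$ with $Z=\infty$ cover a $\sigma$-null set, and those with $Z=0$ cover a $\mu$-null set. So $k(p,q)>0$ for $\mu$-almost every $q\in U$.
\end{proof}

\subsection{Theorem~\ref{thm:regcw}}

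\begin{proof}
Let $\mu$ be the uniform distribution on $\cK$.

\emph{Condition (a).}
Fix $L$. For a frame with $p\in\cK$, put $T(p,v)=(y,-u)$ if the step succeeds and ends at the frame $(y,u)$. Put $T(p,v)=(p,v)$ if it fails. A successful trajectory run backwards is again successful, so $T$ is an involution.

Split these frames into finitely many Borel pieces, one for failure and one for each word $w$. By~\eqref{eq:unfold} and Lemma~\ref{lem:form}, on each piece $T$ agrees with a local diffeomorphism of Jacobian $1$. Since $T$ is a bijection, the change of variables formula shows that it preserves $\lambda$. Thus, if $X$ is a uniform frame with position in $\cK$, then $(X,TX)$ has the same law as $(TX,T^2X)=(TX,X)$. Keeping only the positions and averaging over $L$ gives (a).

\emph{Condition (c).}
Let $p$ lie in a cap $U\subset\cK$. The shorter arc from $p$ to any other point of $U$ is a successful trajectory without reflections. Since $L$ has a positive density, \eqref{eq:polar} shows that these trajectories alone give a positive density on $U\setminus\{p\}$. This proves (c). It also shows that $r(p)<1$ for every $p$.

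\emph{Condition (b).}
Fix $p\in\cK$ and a word $w$. On the open set of directions $v$ where it is defined, write $(x(v),z(v))=R_w(p,v)$. The endpoint in~\eqref{eq:unfold} is
\[
 y(v,L)=x(v)\cos L+z(v)\sin L .
\]
It suffices to show that the map $y$ has nonzero Jacobian almost everywhere. Then, by the inverse function theorem, the preimage of a $\sigma$-null set is null. Summing over $w$, a successful step lands in such a set with probability zero.

Since $p$ is fixed, Lemma~\ref{lem:form} gives
\begin{equation}\label{eq:lagr}
 z^T\dd x=v^T\dd p=0 .
\end{equation}
As $x$ and $z$ are orthonormal, also $x^T\dd z=x^T\dd x=z^T\dd z=0$. So, at a given $v$, the differentials of $x$ and $z$ take values in $W=\{x,z\}^\perp$, which has dimension $d-2$. In orthonormal bases they are square matrices $A$ and $B$ of order $d-2$. The derivative $\partial_Ly$ is a unit vector orthogonal to $W$. Hence the Jacobian of $y$ is
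\[
 |\det(A\cos L+B\sin L)| .
\]
For $d=2$ this is the empty determinant $1$.

The exterior derivative of~\eqref{eq:lagr} says that $A^TB=B^TA$. Therefore
\[
 (A+iB)^*(A+iB)=A^TA+B^TB .
\]
The right side is positive definite, because $R_w$ is a local diffeomorphism and so $A$ and $B$ have no common kernel. Thus the homogeneous polynomial $\det(\xi A+\eta B)$ is nonzero at $(\xi,\eta)=(1,i)$, and so it is not the zero polynomial. For each $v$, the Jacobian therefore vanishes for at most countably many $L$. By Fubini's theorem it is nonzero almost everywhere, which proves (b).
\end{proof}

\end{document}
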